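# Lock-In of Greedy Learners in Fair Allocation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocator who divides a scarce resource among groups, such as police officers among districts, often sees only the demand that its own allocation reaches. Elzayn et al. showed that a greedy learner, which fits a Poisson distribution to each group by censored maximum likelihood, escapes the resulting feedback loop and converges to an $\alpha$-fair allocation. Their theorem assumes that the counts really are Poisson. We ask how differently this learner can end up treating two *identical* groups when they are not.

We answer the question exactly for large overdispersed counts, a class that contains all mixtures of Poisson distributions with finite mean. The worst long-run gap between the true discovery probabilities of two identical groups is an explicit function $\Gamma(\alpha)=2\sqrt\alpha+O(\alpha)$. For instance, $\Gamma(0.05)\approx 0.37$. The bound is approached by distributions arbitrarily close to Poisson. For small $\alpha$ there are such distributions on which, with probability close to one, the first group to have a day without candidates falls behind by almost $2\sqrt\alpha$ and never recovers. We also prove that the learner permanently underestimates the mean of every overdispersed group, as was observed empirically on Philadelphia crime data.

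## 1 Introduction

When a resource is allocated using data that earlier allocations produced, an early accident can become permanent. In predictive policing, a district that receives fewer officers records fewer crimes, which then appears to justify sending fewer officers [10, 5].

Elzayn et al. [4] proposed a natural remedy. Their learner accounts for censoring in its likelihood. It also constrains each allocation so that the probability that a *candidate* (say, a person who commits a crime) is discovered differs by at most $\alpha$ between groups. They prove that it converges to an optimal $\alpha$-fair allocation when the counts are Poisson.

The Philadelphia counts on which they test the learner are only roughly Poisson. In every district the variance is about two to four times the mean, and there is an excess of days with no reports [4, Tables 1 and 2]. Elzayn et al. state that the learner must then converge to the allocation for the best Poisson fit. They also report that its estimates are too low in every district, and attribute this to incomplete convergence.

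This suggests a simple test. Give the learner two groups with exactly the same distribution. The even split is then optimal and perfectly fair, both for the truth and for the best Poisson fit, so any lasting disparity is created by the learner. *How large can that disparity be?*

### 1.1 Our Results

We study *overdispersed* distributions (Definition 1), which include the negative binomial and the zero-inflated Poisson. We first show that the underestimation does not go away. The rate learned from a group increases strictly with the number of units sent there, and always stays below the group's mean (Theorem 1). So censored maximum likelihood has a feedback loop of its own.

Our main result determines how far this loop can run. Let $J(a)=1-a+a\ln a$, and define

$$
\Gamma(\alpha)=1-\sqrt\alpha+\alpha-(1-\sqrt\alpha)\,\frac{J(1-\sqrt\alpha+\alpha)}{J(1-\sqrt\alpha)} .
$$

| Gap the learner believes it enforces, $\alpha$ | 0.01 | 0.05 | 0.10 | $\alpha\to0$ |
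|---|---|---|---|---|
| Worst true gap, $\Gamma(\alpha)$ | 0.18 | 0.37 | 0.48 | $\sim2\sqrt\alpha$ |

For two identical overdispersed groups with large counts, the long-run gap is almost surely at most $\Gamma(\alpha)+o(1)$, whether or not the learner converges (Theorem 2). The same bound, up to one unit of the resource, holds for an identical pair among any number of other groups, whenever the allocation settles.

The bound is tight. Gaps arbitrarily close to $\Gamma(\alpha)$ persist with positive probability on distributions arbitrarily close to Poisson (Theorem 3). In particular, the learner need not converge to the allocation for the best Poisson fit. For small $\alpha$, a permanent gap of nearly $2\sqrt\alpha$ can occur with probability close to one (Theorem 4). Finally, without an assumption such as overdispersion, the gap can approach $1$ for every $\alpha>0$ (Remark 2).

### 1.2 Further Related Work

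Ensign et al. [5] use urn models to show that a learner which ignores the effect of its own deployments can run away. The learner we study corrects for that effect and obeys a fairness constraint. Donahue and Kleinberg [3] and Mettanant and Fakcharoenphol [11] analyze a variant of the model of [4] with known distributions. Osei [12] studies the true unfairness of decisions whose fairness constraint is imposed on erroneous predictions. In our setting, the errors are generated by the decisions.

The long-run outcomes we study are closely related to the Berk–Nash equilibria of Esponda and Pouzo [6], which build on Berk [1]. We use two ideas from that literature. One is to bound long-run behavior by monotonicity, as in Frick, Iijima and Ishii [7]. The other is that a strict equilibrium can capture the learner forever, as in Fudenberg, Lanzani and Strack [8].

The closest mechanism is that of He [9], in which censoring and a wrong model produce self-reinforcing pessimism in a stopping problem. His baseline model has a unique steady state. The spiral-down effect in revenue management [2] is also related. Our contribution is the exact worst-case size of the effect under a fairness constraint, for which we know of no earlier bound. Comparing distributions through a log-convex likelihood ratio is classical [13, 14].

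## 2 Setting

We use the *precision model* of [4]. There are $G\ge2$ groups and $V\ge G$ units. In each round the allocator picks integers $v_1,\dots,v_G$ with sum at most $V$. A vector of candidate counts $(c_1,\dots,c_G)$ is then drawn from a fixed distribution, independently of the past. Counts in different groups may be dependent. The allocator discovers, and observes, $\min(v_i,c_i)$ candidates in group $i$. Its utility is the expected total number discovered.

### 2.1 Allocative Fairness

A group with distribution $\mathcal C$ that receives $v$ units has *discovery probability*

$$f(v,\mathcal C)=\mathbb E_{c\sim\mathcal C}\left[\min(1,v/c)\right],$$

where we take the integrand to be $1$ at $c=0$. An allocation is *$\alpha$-fair* if any two discovery probabilities differ by at most $\alpha$. Throughout, $0<\alpha<1$.

We write $X$ for a Poisson variable of rate $\lambda$. Its mass function is $p(j,\lambda)$, its tail is $T(v,\lambda)=\Pr[X\ge v]$, and its discovery probability is $f(v,\lambda)$. The $v$th unit sent to such a group adds $T(v,\lambda)$ to the utility. The function $f(v,\lambda)$ is less than $1$, strictly increasing in $v$, and decreasing in $\lambda$. Both $f(1,\lambda)$ and $f(v+1,\lambda)-f(v,\lambda)$ are at most $\mathbb E[2/(X+1)]\le2/\lambda$.

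### 2.2 The Greedy Learner

The learner is given $\alpha$ and an interval $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}\ge2/\alpha$. In round 1 it sends $\lfloor V/G\rfloor$ units to each group. After each round $t$ it does the following.

1. For each group $i$, it finds the rate $\hat\lambda_i^t\in[\lambda_{\min},\lambda_{\max}]$ that maximizes the censored Poisson likelihood of the group's observations.
2. It picks an allocation $\mathbf v^{t+1}$ that maximizes utility for these rates, subject to being $\alpha$-fair for these rates and giving every group at least one unit. Ties are broken arbitrarily.

Step 2 is feasible because one unit per group is $\alpha$-fair. It uses all $V$ units, because a spare unit could be given to the group with the lowest discovery probability.

This is Algorithm 2 of [4], with one difference. That algorithm avoids empty allocations by repeating the previous round, and its authors note that any positive allocation would serve. Our lower bounds in Theorems 3 and 4 hold for both versions (Remark 1).

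When groups 1 and 2 share the distribution $\mathcal C$, the *true gap* in round $t$ is $|f(v_1^t,\mathcal C)-f(v_2^t,\mathcal C)|$.

**Definition 1.** A distribution with finite mean and full support on $\{0,1,\dots\}$ is *overdispersed* if it is not Poisson and the sequence $j!\,\Pr[c=j]$ is log-convex.

If $c$ is Poisson with a nonconstant random rate $\Theta\ge0$ of finite mean, then $j!\Pr[c=j]=\mathbb E[\Theta^je^{-\Theta}]$. So $c$ is overdispersed by Cauchy–Schwarz.

## 3 Censored Maximum Likelihood Under Overdispersion

The derivative in $\lambda$ of one round's log-likelihood is the *score*

$$
\sigma(v,c,\lambda)=\begin{cases}c/\lambda-1,&c<v,\\ r(v,\lambda),&c\ge v,\end{cases}
\qquad\text{where}\qquad
r(v,\lambda)=\frac{p(v-1,\lambda)}{T(v,\lambda)} .
$$

Direct computation gives $r(v,\lambda)=\mathbb E[X/\lambda-1\mid X\ge v]$ and

$$
\frac1{r(v,\lambda)}=\sum_{j\ge1}\frac{\lambda^j}{v(v+1)\cdots(v+j-1)}=\int_0^\lambda\Big(1-\frac y\lambda\Big)^{v-1}e^y\,dy. \tag{1}
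$$

Hence $v/\lambda-1<r(v,\lambda)\le v/\lambda$. Also, $r$ increases strictly in $v$, and decreases strictly from $\infty$ to $0$ in $\lambda$.

Let $Z_i^t(\lambda)=\sum_{s\le t}\sigma(v_i^s,c_i^s,\lambda)$. This function is nonincreasing in $\lambda$, so

$$
Z_i^t(\lambda)<0\ \Rightarrow\ \hat\lambda_i^t\le\max(\lambda,\lambda_{\min}),
\qquad
Z_i^t(\lambda)>0\ \Rightarrow\ \hat\lambda_i^t\ge\min(\lambda,\lambda_{\max}). \tag{2}
$$

Fix an overdispersed distribution $\mathcal C$, and let $S(v,\lambda)=\mathbb E_{c\sim\mathcal C}[\sigma(v,c,\lambda)]$. As $\lambda$ grows, $S(v,\lambda)$ decreases strictly from $\infty$ to $-\Pr[c<v]$. We denote its unique zero by $\Lambda(v)$. This is the rate that would be learned by sending $v$ units forever.

### 3.1 Systematic Underestimation

**Theorem 1.** *For every overdispersed distribution, $\Lambda(1)<\Lambda(2)<\cdots<\mathbb E[c]$.*

*Proof.* Fix $v$ and let $\lambda=\Lambda(v)$. The ratio $L(j)=\Pr[c=j]/p(j,\lambda)$ is log-convex, hence convex. Let $\bar L=\mathbb E[L(X)\mid X\ge v]$. We claim that $L(v)<\bar L$.

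Suppose not. Then $L(v+1)\le L(v)$, since otherwise $L$ would increase strictly from $v$ on. By convexity,

$$L(0)\ge\dots\ge L(v-1)\ge L(v)\ge\bar L.$$

Let $\tilde L(j)$ equal $L(j)$ for $j<v$, and $\bar L$ for $j\ge v$. The score has mean zero under the Poisson law, so

$$0=S(v,\lambda)=\operatorname{Cov}\big(\tilde L(X),\,\sigma(v,X,\lambda)\big).$$

As functions of $\min(X,v)$, the first variable is nonincreasing and the second is strictly increasing. Therefore $\tilde L$ is constant, and $L(v-1)=L(v)=\bar L$. By convexity $L$ is nondecreasing from $v$ on, where its mean is $L(v)$. So $L$ is constant and $\mathcal C$ is Poisson, a contradiction.

Now let $h=\Pr[X=v\mid X\ge v]$ and $h_{\mathcal C}=\Pr[c=v\mid c\ge v]$. The claim says that $h_{\mathcal C}<h$. Using $r(v,\lambda)=h(v/\lambda-1)+(1-h)\,r(v+1,\lambda)$, we get

$$S(v+1,\lambda)-S(v,\lambda)=\Pr[c\ge v]\,(h-h_{\mathcal C})\,\big(r(v+1,\lambda)-v/\lambda+1\big)>0 .$$

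Thus $\Lambda(v+1)>\Lambda(v)$.

Finally, fix $\lambda>\mathbb E[c]$. Since $r(v,\lambda)\le v/\lambda$ and $v\Pr[c\ge v]\to0$, we have $S(v,\lambda)\to\mathbb E[c]/\lambda-1<0$ as $v\to\infty$. So the strictly increasing sequence $\Lambda(v)$ has limit at most $\mathbb E[c]$. ∎

**Corollary 1.** *Suppose group $i$ is overdispersed. Almost surely, for every $v$:*

- *if $v_i^t\le v$ for all large $t$, then $\limsup_t\hat\lambda_i^t\le\max(\Lambda(v),\lambda_{\min})$;*
- *if $v_i^t\ge v$ for all large $t$, then $\liminf_t\hat\lambda_i^t\ge\min(\Lambda(v),\lambda_{\max})$.*

*In particular, if the group's mean exceeds $\lambda_{\min}$, then $\limsup_t\hat\lambda_i^t$ is strictly below the mean.*

*Proof.* For each rational $\lambda>0$, the process $Z_i^t(\lambda)-\sum_{s\le t}S(v_i^s,\lambda)$ is a martingale with bounded increments, so it is almost surely $o(t)$. If $\lambda>\Lambda(v)$, then by Theorem 1 the finitely many numbers $S(1,\lambda),\dots,S(v,\lambda)$ are all negative. In the first case, therefore, $Z_i^t(\lambda)\to-\infty$, and (2) applies. The second case is symmetric. For the last statement, take $v=V$. ∎

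### 3.2 A Limit on the Strength of the Feedback

Sending more units raises the learned rate. The next lemma bounds by how much, uniformly over distributions.

**Lemma 1.** *Let $v<v'$ and $\Lambda(v)\le\lambda<\lambda'\le\Lambda(v')$. Then*

$$r(v,\lambda)\le r(v',\lambda')\qquad\text{and}\qquad\frac{v-1}{\lambda}\le\frac{v'-1}{\lambda'}. \tag{3}$$

*Proof.* Suppose that $r(v',\lambda')<r(v,\lambda)$. For $c<v$ we have $\sigma(v',c,\lambda')\le\sigma(v,c,\lambda)$. For $c\ge v$ we have

$$\sigma(v',c,\lambda')\le r(v',\lambda')<r(v,\lambda)=\sigma(v,c,\lambda).$$

Taking expectations gives $0\le S(v',\lambda')<S(v,\lambda)\le0$, which is impossible.

Suppose next that the second inequality fails. For $0<y<\lambda$ we have $\lambda\ln(1-y/\lambda)<\lambda'\ln(1-y/\lambda')<0$. It follows that $(1-y/\lambda')^{v'-1}>(1-y/\lambda)^{v-1}$. By (1), this contradicts the first inequality. ∎

## 4 An Upper Bound on Lock-In

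**Theorem 2.** *For every $\alpha\in(0,1)$ and $\epsilon>0$ there is an $N$ with the following property. Let $\lambda_{\min}\ge N$, and let groups 1 and 2 have the same overdispersed distribution. Call a round* balanced *if $|v_1^t-v_2^t|\le1$ or the true gap is at most $\Gamma(\alpha)+\epsilon$.*

1. *If $G=2$, then almost surely all but finitely many rounds are balanced.*
2. *For any $G$ and any distributions of the other groups, the same holds almost surely on the event that the allocation is eventually constant.*

For $v\le v'$ we always have $f(v',\mathcal C)-f(v,\mathcal C)\le1-v/v'$. So when $G=2$, a difference of one unit produces a gap of at most $2/V$.

The square root arises as follows. Suppose the learner believes that the two discovery probabilities are $a<a'$. Lemma 1 will show that it wants to return a unit to the disfavored group unless $a'-a\le(1-a)^2$. Fairness requires $a'-a\le\alpha$. For $a$ near $1$, Lemma 1 allows the two learned rates to differ by a relative amount of about $2(a'-a)/(1-a)$. This amount is largest when $1-a=\sqrt\alpha$.

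### 4.1 Poisson Estimates

Define

$$
B(v,\lambda)=\frac{\Pr[X<v]}{p(v-1,\lambda)}=\sum_{j=0}^{v-1}\prod_{i=1}^{j}\frac{v-i}{\lambda},
\qquad
B^+(v,\lambda)=\Big(B(v,\lambda)+\frac\lambda v\Big)\big(1+r(v+1,\lambda)\big).
$$

These quantities give the odds that the last unit, or one additional unit, is wasted:

$$
\frac{1-T(v,\lambda)}{T(v,\lambda)}=r(v,\lambda)B(v,\lambda),
\qquad
\frac{1-T(v+1,\lambda)}{T(v+1,\lambda)}=r(v,\lambda)B^+(v,\lambda). \tag{4}
$$

We defer the proofs of the next three lemmas to Appendix A.

**Lemma 2.** *Consider a sequence of pairs $(v,\lambda)$ with $\lambda\to\infty$ and $v/\lambda\to a\in[0,\infty]$.*

- *(a) $f(v,\lambda)\to\min(a,1)$.*
- *(b) If $a<1$, then $T\to1$, $B\to1/(1-a)$, and $-\ln r=\lambda(J(a)+o(1))$. If also $a>0$, then $B^+\to1/(a(1-a))$.*
- *(c) If $a\ge1$, then $B\to\infty$ and $B^+/B=o(v)$. If $a=1$, then $B^+\sim B$.*
- *(d) Let $d=1-(v-1)/\lambda$. If $a=1$ and $d\sqrt v\to\infty$, then $B\sim1/d$ and $r=v^{-1/2}e^{-(1/2+o(1))vd^2}$. Moreover $1-f(v,\lambda)\sim1-f(v+1,\lambda)\sim d$.*

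The next lemma will rule out lock-in when the learner believes that it reaches almost everyone.

**Lemma 3.** *Consider a sequence satisfying (3), with $\lambda,\lambda'\to\infty$, $v/v'\to\rho<1$ and $v/\lambda\to a\in[1,\infty]$. Then eventually $T(v',\lambda')<T(v+1,\lambda)$. If $T(v',\lambda')\to1$, then also $f(v+1,\lambda)<f(v',\lambda')$ eventually.*

Let $H(a,a')=a'-aJ(a')/J(a)$, so that $\Gamma(\alpha)=H(1-\sqrt\alpha,\,1-\sqrt\alpha+\alpha)$.

**Lemma 4.** *If $0\le a<1$ and $0\le a'-a\le\min(\alpha,(1-a)^2)$, then $H(a,a')\le\Gamma(\alpha)$. Moreover, $\Gamma$ increases from $0$ to $1$, and $\Gamma(\alpha)=2\sqrt\alpha+O(\alpha)$.*

### 4.2 Stable Allocations

Fix an allocation $\mathbf v$ and rates $\boldsymbol\lambda$. A *window* is a closed interval of length $\alpha$ that contains every $f(v_i,\lambda_i)$. Consider transferring one unit from a group $i$ with $v_i\ge2$ to another group $j$.

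- The transfer is *safe* if some window contains both $f(v_i-1,\lambda_i)$ and $f(v_j+1,\lambda_j)$ in its interior.
- The transfer is *profitable* if $T(v_i,\lambda_i)<T(v_j+1,\lambda_j)$.

We call $(\mathbf v,\boldsymbol\lambda)$ *stable* if a window exists and no transfer is both safe and profitable.

Every choice made in step 2 of the learner is stable. For fixed $\mathbf v$, stability is also preserved under limits of the rates. Indeed, the left endpoints of the windows form the interval $[\max_if(v_i,\lambda_i)-\alpha,\ \min_if(v_i,\lambda_i)]$. So the limit has a window, and each of its windows is a limit of windows. A transfer that is safe and profitable in the limit would therefore be so along the sequence.

**Lemma 5.** *For every $\alpha$ and $\epsilon>0$ there is an $N$ with the following property. Let $(\mathbf v,\boldsymbol\lambda)$ be stable, with all rates at least $N$. Write $(v,\lambda)=(v_1,\lambda_1)$ and $(v',\lambda')=(v_2,\lambda_2)$. If $v<v'$ and $\Lambda(v)\le\lambda<\lambda'\le\Lambda(v')$ for an overdispersed $\mathcal C$, then*

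$$f(v',\mathcal C)-f(v,\mathcal C)\le\Gamma(\alpha)+\epsilon .$$

*Proof.* Suppose there are counterexamples with $N\to\infty$. Pass to a subsequence on which $v/v'\to\rho$, $v/\lambda\to a$ and $v'/\lambda'\to a'$. The gap is at most $1-v/v'$, so $\rho<1$. Lemma 1 gives (3), and hence $a\le a'$. All statements below are for large $N$.

**The limit $a$ is less than one.** Suppose $a\ge1$. By Lemma 3, the transfer from 2 to 1 is profitable, so it is not safe. By Lemma 2(a), the discovery probabilities of groups 1 and 2 tend to $1$, both before and after this transfer. Therefore $[1-\alpha,1]$ is not a window.

So the smallest discovery probability $b=f(v_j,\lambda_j)$ is less than $1-\alpha$, and fairness forces $b\to1-\alpha$. The window $[b,b+\alpha]$ contains $f(v'-1,\lambda')$ and $f(v_j+1,\lambda_j)$ in its interior. The transfer from 2 to $j$ is thus safe, and so it is not profitable. Since $v_j/\lambda_j\to1-\alpha$, we obtain

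$$T(v',\lambda')\ge T(v_j+1,\lambda_j)\to1 .$$

Lemma 3 now gives $f(v+1,\lambda)<f(v',\lambda')\le b+\alpha$. Hence the transfer from 2 to 1 is safe, a contradiction.

**The limits $a$ and $a'$ are close.** We claim that $a'<1$ and $a'-a\le\min(\alpha,(1-a)^2)$. Fairness gives $\min(a',1)\le a+\alpha$, which proves the claim if $a=0$. The claim is trivial if $a'=a$.

Otherwise $0<a<\min(a',1)$. The transfer from 2 to 1 moves both discovery probabilities strictly between their old values, so it is safe and therefore not profitable. By (3) and (4), $B(v',\lambda')\le B^+(v,\lambda)$. Lemma 2(b,c) then gives $a'<1$ and

$$\frac1{1-a'}\le\frac1{a(1-a)} .$$

This rearranges to $a'-a\le(1-a)^2$, and the claim follows.

**The true counts are rarely much below $\lambda'$.** From $S(v',\lambda')\ge0$ we get $(1-v'/\lambda')\Pr[c<v']\le r(v',\lambda')$. Since $a'<1$,

$$\Pr[c<v']=O\big(p(v'-1,\lambda')\big)=o(1).$$

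So the convex ratio $L(j)=\Pr[c=j]/p(j,\lambda')$ is $O(1)$ at $j=v'-1$. By Stirling's formula it is $O(\sqrt{\lambda'})$ at $j=\lfloor\lambda'\rfloor$. By convexity it is $O(\sqrt{\lambda'})$ between these points. For any fixed $\eta>0$, the Chernoff bound now gives

$$\Pr[c\le(1-\eta)\lambda']\le o(1)+O(\sqrt{\lambda'})\,e^{-\eta^2\lambda'/2}=o(1).$$

**The true gap.** It follows that $f(v',\mathcal C)-f(v,\mathcal C)\le(v'-v)/\lambda'+o(1)$. By (3) and Lemma 2(b), $\lambda/\lambda'\ge J(a')/J(a)-o(1)$. So the gap is at most $H(a,a')+o(1)$, which by Lemma 4 is at most $\Gamma(\alpha)+o(1)$. This is a contradiction. ∎

### 4.3 Proof of Theorem 2

Take $N$ from Lemma 5, and fix a run on which Corollary 1 holds. Let $v=\liminf_tv_1^t$ and $v'=\limsup_tv_2^t$. Some allocation $\mathbf v$ with $(v_1,v_2)=(v,v')$ is used infinitely often. In case 1 this is because $v_1^t+v_2^t=V$ for $t\ge2$, and in case 2 it is immediate.

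Let $\boldsymbol\lambda$ be a limit point of the estimates that led to $\mathbf v$, and write $\lambda=\lambda_1$ and $\lambda'=\lambda_2$. Then $(\mathbf v,\boldsymbol\lambda)$ is stable. By Corollary 1,

$$\lambda\ge\min(\Lambda(v),\lambda_{\max}),\qquad\lambda'\le\max(\Lambda(v'),\lambda_{\min}).$$

If $v'\le v+1$, then eventually $v_2^t\le v_1^t+1$. Suppose instead that $v'\ge v+2$. If $\lambda'\le\lambda$, then

$$f(v,\lambda)<f(v+1,\lambda)\le f(v'-1,\lambda')<f(v',\lambda')\qquad\text{and}\qquad T(v',\lambda')<T(v+1,\lambda),$$

which contradicts stability. So $\lambda_{\min}\le\lambda<\lambda'\le\lambda_{\max}$, and therefore $\Lambda(v)\le\lambda<\lambda'\le\Lambda(v')$. By Lemma 5, eventually

$$f(v_2^t,\mathcal C)-f(v_1^t,\mathcal C)\le f(v',\mathcal C)-f(v,\mathcal C)\le\Gamma(\alpha)+\epsilon .$$

Exchanging the roles of the two groups completes the proof. ∎

## 5 Lock-In for Nearly Poisson Distributions

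In a *quiet-day instance* there are two groups with independent counts. Each count is $0$ with probability $q$, and is otherwise Poisson with rate $\mu\in[\lambda_{\min},\lambda_{\max}]$. This distribution is overdispersed, and lies within total variation distance $q$ of the learner's model.

For an illustration with rounded numbers, let $q=0.01$, $\mu=60$, $V=48$ and $\alpha=0.05$. Then $\Lambda(20)\approx29.7$ and $\Lambda(28)\approx38.9$. For these rates the allocation $(20,28)$ maximizes utility and has a gap of about $0.04$, so the learner has no reason to change it. The true gap is about $0.13$.

**Theorem 3.** *For every $\alpha\in(0,1)$, $\epsilon>0$ and $N$, there is a quiet-day instance with $q\le\epsilon$ and $V,\lambda_{\min}\ge N$ in which, with positive probability, the true gap is at least $\Gamma(\alpha)-\epsilon$ in every round after the first.*

**Theorem 4.** *For every $\epsilon>0$ there is an $\alpha_0>0$ with the following property. For all $\alpha<\alpha_0$, $\delta>0$ and $N$, there is a quiet-day instance with $q\le\delta$ and $V,\lambda_{\min}\ge N$ in which the following holds with probability at least $1-\delta$. The first group to have a count of zero trails the other in true discovery probability by at least $(2-\epsilon)\sqrt\alpha$ in every later round.*

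### 5.1 The Construction

Fix $0<a<a'<1$ with $a'-a<\min(\alpha,(1-a)^2)$. Since $1-a'>a(1-a)$, we can fix $\gamma\in(0,1)$ with

$$\frac{1+\gamma}{1-a'}<\frac{1-\gamma}{a(1-a)}. \tag{5}$$

For a parameter $n\to\infty$, set $q=e^{-n}$. Choose even integers $w\sim an/J(a)$ and $w'\sim a'n/J(a')$, and let $V=w+w'$. Define rates $\ell$ and $\ell'$ by

$$r(w,\ell)=(1-\gamma)q,\qquad r(w',\ell')=(1+\gamma)q .$$

The function $J(x)/x$ decreases strictly on $(0,1)$, and $r$ is monotone in the rate. So Lemma 2(b) implies $\ell\sim n/J(a)$ and $\ell'\sim n/J(a')$. Set $\lambda_{\min}=\max(N,2/\alpha)$. We will choose $\mu>\ell'$ below, and $\lambda_{\max}$ may be any number at least $\mu$.

**Lemma 6.** *For large $n$, if $Z_1^t(\ell)<0<Z_2^t(\ell')$, then $v_1^{t+1}\le w$ and $v_2^{t+1}\ge w'$.*

*Proof.* By (2), $\hat\lambda_1\le\ell$ and $\hat\lambda_2\ge\ell'$. Suppose the learner picks $v_1\ge w+1$, so that $v_2\le w'-1$. By (4), (5) and Lemma 2(b),

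$$T(v_1,\hat\lambda_1)\le T(w+1,\ell)<T(w',\ell')\le T(v_2+1,\hat\lambda_2).$$

So moving a unit from group 1 to group 2 raises the estimated utility. It also raises the estimated discovery probability of group 2 minus that of group 1, to at most $f(w',\ell')-f(w,\ell)\to a'-a<\alpha$. The new allocation is therefore $\alpha$-fair, which contradicts optimality. ∎

### 5.2 Proof of Theorem 3

Let $\mu=(1+\eta)\ell'$ for a small fixed $\eta>0$. A zero count has score $-1$, and no score exceeds $r$. So $S(w,\ell)\le(1-\gamma)q-q<0$.

By the Chernoff bound, a Poisson variable of rate $\mu$ is below $w'$ with probability at most $e^{-\mu J(w'/\mu)}$. This is $o(q)$, because $J(x)/x$ decreases strictly. Thus $\Pr[c<w']\sim q$, and

$$S(w',\ell')\ge(1+\gamma)q\Pr[c\ge w']-\Pr[c<w']>0$$

for large $n$. Fix such an $n$. By Theorem 1 there is a $\beta>0$ such that

$$S(v,\ell)\le-\beta\quad(1\le v\le w),\qquad S(v,\ell')\ge\beta\quad(w'\le v\le V). \tag{6}$$

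We may assume $\beta\le\min(1,r(1,\ell'))$.

With positive probability, $c_1=0$ and $c_2\ge V$ in each of the first $m$ rounds. In that event, $-Z_1^t(\ell)$ and $Z_2^t(\ell')$ are at least $\beta t$ for $t\le m$. As long as both remain positive, Lemma 6 and (6) show that each has bounded increments with conditional mean at least $\beta$.

Apply the Azuma–Hoeffding inequality to the martingale parts, stopped when either process ceases to be positive. The conditional probability that this first happens in round $m+j$ is at most

$$2e^{-\kappa(m+j)^2/j}\le2e^{-\kappa(m+j)},$$

where $\kappa>0$ does not depend on $m$ or $j$. For large $m$, the sum over $j$ is less than $1$.

So with positive probability, $v_1^t\le w$ and $v_2^t\ge w'$ for all $t\ge2$. The true gap is then always at least

$$(1-q)\big(f(w',\mu)-f(w,\mu)\big)\ \longrightarrow\ \frac{H(a,a')}{1+\eta}\qquad(n\to\infty).$$

Take $a=1-\sqrt\alpha$, $a'$ slightly below $a+\alpha$, $\eta$ small, and $n$ large. ∎

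### 5.3 Proof of Theorem 4

The first quiet day makes the learner overreact. The evidence it then collects in the other group sustains the imbalance until Lemma 6 takes over.

**Parameters.** Fix $\eta\in(0,1/20)$ with $2(1-\eta)/(1+10\eta)>2-\epsilon$. Let $s=\sqrt\alpha$, $a=1-s$ and $a'=a+(1-\eta)\alpha$. Write $u=V/2$ and $x_j=(1+j\eta)u$, and let $\mu=x_{10}$.

Since $J(1-s)=s^2/2+s^3/6+O(s^4)$, we have $J(a)/J(a')=1+2(1-\eta)s+O(s^2)$. So as $n\to\infty$,

$$\frac u\ell\to1-\eta s+O(s^2),\qquad\frac{w'-w}{u}\to2(1-\eta)s+O(s^2),\qquad\frac nu\to O(s^2).$$

The ratios of $w,w',\ell,\ell'$ to $u$ tend to $1+O(s)$. Hence, for small $\alpha$ and then large $n$, Lemma 2 and the Chernoff bound give the following.

- (i) $(1-3\eta)u\le w\le u$ and $\ell'\le x_1$.
- (ii) $r(u,\ell)=e^{-\Omega(n)}$ and $r(u,x_1)\le q^3$. A Poisson variable of rate $\mu$ is below $x_9$ with probability at most $q^2$.
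- (iii) If $\hat\lambda_1\le x_1$ and $\hat\lambda_2\ge x_9$, then fairness forces $v_2\ge x_3$. This is because $\frac{1-3\eta}{1+\eta}-\frac{1+3\eta}{1+9\eta}>\alpha$.
- (iv) If $\hat\lambda_1\le x_1$ and $\hat\lambda_2\ge x_2$, then fairness forces $v_1\le w$. This is because $\frac1{1+\eta}-\frac1{1+2\eta}-O(s)>\alpha$.

**A likely event.** Call a count *low* if it is below $x_9$. By (ii), a count is zero with probability at least $q$, and low with probability at most $q+q^2$. Let $\tau$ be the first round with a low count. Let $m=\lceil1/(nq)\rceil$ and $t_1=\lceil1/(nq)^2\rceil$. With probability $1-o(1)$, all of the following hold.

- We have $\tau\le n/q$. Exactly one count is low in round $\tau$, and it is zero. By symmetry, we call its group 1.
- Group 2 has no low count through round $\tau+m$.
- For every $t\ge t_1$, each group has had at least $(1-\gamma/2)qt$ zero counts and at most $(1+\gamma/2)qt$ low counts.

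The last item follows from the Chernoff bound and a union bound over $t$. On this event, we show by induction that $v_1^{t+1}\le w$ for all $t\ge\tau$.

**Rounds before $t_1$.** Before round $\tau$, every observation is censored and both estimates equal $\lambda_{\max}$. So the allocation is $(u,u)$ through round $\tau$. For $\tau\le t<t_1$, group 1 has never had more than $u$ units, and

$$Z_1^t(x_1)\le t_1q^3-1<0 .$$

Thus $\hat\lambda_1^t\le x_1$. If $t<\tau+m$, then group 2 has had no low count, so $Z_2^t(x_9)>0$. By (iii), $v_2^{t+1}\ge x_3$, and by (i), $v_1^{t+1}\le w$.

Now let $\tau+m\le t<t_1$. Each of the $m$ rounds after $\tau$ has added at least $x_3/x_2-1\ge\eta/2$ to $Z_2(x_2)$. Every other round adds at least $0$, or at least $-1$ if the count is low. So

$$Z_2^t(x_2)\ge m\eta/2-2qt_1>0,$$

and (iv) gives $v_1^{t+1}\le w$.

**Rounds from $t_1$ on.** For $t\ge t_1$, using $\tau\le n/q$, $qt\ge1/(n^2q)$ and (ii),

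$$Z_1^t(\ell)\le\tau\,r(u,\ell)+(1-\gamma)qt-(1-\gamma/2)qt<0 .$$

After round $\tau$, every count of group 2 that is not low adds at least $\min(r(w',\ell'),\,x_9/\ell'-1)=(1+\gamma)q$ to $Z_2(\ell')$. Since $\tau=o(t_1)$,

$$Z_2^t(\ell')\ge(1+\gamma)q\,(t-\tau-2qt)-(1+\gamma/2)qt>0 .$$

Lemma 6 completes the induction. After round $\tau$, the true gap is therefore at least

$$\frac{w'-w}{\mu}-o(1)\ \longrightarrow\ \frac{2(1-\eta)s+O(s^2)}{1+10\eta},$$

which exceeds $(2-\epsilon)\sqrt\alpha$ for small $\alpha$. ∎

**Remark 1.** Take $\lambda_{\max}=\mu$ in either proof. Our parameters can be chosen so that $\lim V/\mu>\alpha$. Then giving all units to one group is not $\alpha$-fair for any estimates. So the one-unit minimum never matters, and both theorems apply to Algorithm 2 of [4] as written.

**Remark 2.** Theorem 2 fails for general distributions. In Section 5.1, take $a'<\alpha$ and $a$ close to $0$. Let each count be $0$ with probability $q$ and $V$ otherwise, and let $\lambda_{\max}\ge\ell'$. Then $S(v,\lambda)=(1-q)r(v,\lambda)-q$, so (6) holds and the argument of Section 5.2 applies. With positive probability, the true gap stays at least $(1-q)(w'-w)/(w'+w)$. This can be made arbitrarily close to $1$.

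## 6 Conclusion and Future Directions

A fairness constraint imposed through a fitted Poisson model does limit the feedback loop between identical overdispersed groups. But the gap it guarantees is $\Gamma(\alpha)\approx2\sqrt\alpha$ rather than $\alpha$, however close the counts are to Poisson.

Several questions remain. In our extremal instances, quiet days are exponentially rare in $V$, so the wait for the first one is long. The example in Section 5 suggests that the effect is also present at ordinary scales, and it would be useful to have sharp bounds there. With more than two groups, our upper bound covers only runs in which the allocation settles. Finally, we do not know whether gaps approaching $\Gamma(\alpha)$ can occur with high probability for every fixed $\alpha$.

## A Omitted Details from Section 4

Throughout, $k=v-1$ and $k'=v'-1$.

*Proof of Lemma 2.* (a) We have $|\min(1,v/X)-\min(1,v/\lambda)|\le\min(1,|1-\lambda/X|)$, and $X/\lambda\to1$ in probability.

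(b) and (c). The $j$th term of $B$ tends to $a^j$ and is at most $(v/\lambda)^j$. This gives both limits of $B$. If $a\le1$, then each term of the series in (1) for $1/r(v+1,\lambda)$ has limit at least $1$, so $r(v+1,\lambda)\to0$. This gives the limit of $B^+$ for $0<a<1$, and $B^+\sim B$ for $a=1$. For $a\ge1$, eventually $B^+/B\le2(1+(v+1)/\lambda)=o(v)$. For $a<1$, the law of large numbers gives $T\to1$, and Stirling's formula gives $-\ln p(k,\lambda)=\lambda(J(a)+o(1))$.

(d) The $j$th term of $B$, taken to be zero for $j>k$, lies between $(1-d)^j(1-j^2/(2k))$ and $(1-d)^j$. Hence $1/d-1/(kd^3)\le B\le1/d$, so $B\sim1/d$.

Since $\lambda-k=d\lambda$ is much larger than $\sqrt\lambda$, we have $T\to1$. So

$$r\sim p(k,\lambda)\sim(2\pi k)^{-1/2}e^{-\lambda J(1-d)},$$

and $J(1-d)\sim d^2/2$ gives the stated form of $r$.

Finally, $(X-v)/(vd)\to1$ in $L^2$. So $(1-v/X)^+/d\to1$ in probability, and this variable is bounded by $(X-v)^+/(vd)$. Therefore $1-f(v,\lambda)\sim d$. The same argument applies with $v+1$ in place of $v$. ∎

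*Proof of Lemma 3.* By (3) and (4), the first conclusion follows if $B(v',\lambda')>B^+(v,\lambda)$. We have $k\to\infty$ and $k/k'\to\rho$. Let $z=(\lambda-k)/\sqrt k$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $z$ is bounded above.* For $j\le k$, the $j$th term of $B(v,\lambda)$ is

$$(k/\lambda)^j\prod_{i<j}(1-i/k)=\frac{p(k-j,\lambda)}{p(k,\lambda)}.$$

We have $k'/\lambda'\ge k/\lambda$. Also $(1-i/k')/(1-i/k)\ge1+i(1/k-1/k')$ for $0\le i<k$. Comparing the two sums term by term,

$$\frac{B(v',\lambda')}{B(v,\lambda)}\ge1+\Big(\frac1k-\frac1{k'}\Big)\,\mathbb E\left[\binom{k-X}{2}\,\middle|\,X\le k\right].$$

Suppose $a=1$. By the central limit theorem, $\Pr[X\le k-\sqrt k]$ is bounded away from zero. So the ratio is $1+\Omega(1)$, whereas $B^+/B\to1$. Suppose $a>1$. Then $k-X=\Omega(k)$ with probability tending to one. So the ratio is $\Omega(k)$, whereas $B^+/B=o(k)$. This proves the first conclusion.

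In this case $T(v',\lambda')<T(v+1,\lambda)$, which is bounded away from $1$. So the hypothesis of the second conclusion cannot hold.

*Case 2: $z\to\infty$.* Then $a=1$, and $d=1-k/\lambda$ satisfies $d\sqrt v\to\infty$. Fix $\theta\in(\sqrt\rho,1)$, and define $\lambda''$ by $1-k'/\lambda''=\theta d$. Since $\theta^2>\rho$, Lemma 2(d) gives, eventually,

$$r(v',\lambda'')<r(v,\lambda)\le r(v',\lambda').$$

So $\lambda'<\lambda''$. Both $B$ and $f$ decrease in the rate. Therefore

$$B(v',\lambda')\ge\frac{1-o(1)}{\theta d},\qquad1-f(v',\lambda')\le(1+o(1))\,\theta d .$$

On the other hand, $B^+(v,\lambda)\sim1/d$ and $1-f(v+1,\lambda)\sim d$. Both conclusions follow. ∎

*Proof of Lemma 4.* By Taylor's formula, $J(1-s)=s^2K(s)$, where

$$K(s)=\int_0^1\frac{1-y}{1-sy}\,dy .$$

The function $K$ increases from $1/2$ to $1$ on $[0,1]$. It is log-convex, because it is an integral of log-convex functions. With $R(s)=K(s-s^2)/K(s)\in[1/2,1]$, we have

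$$\Gamma(s^2)=1-s+s^2-(1-s)^3R(s).$$

Log-convexity gives $(\ln R)'(s)=(1-2s)(\ln K)'(s-s^2)-(\ln K)'(s)\le0$. Hence

$$\frac{d}{ds}\Gamma(s^2)\ge-1+2s+\tfrac32(1-s)^2=\tfrac12-s+\tfrac32s^2>0 .$$

So $\Gamma$ increases from $0$ to $1$. Since $R(s)=1-O(s^2)$, we also get $\Gamma(s^2)=2s+O(s^2)$.

Now let $d=a'-a$. If $d=0$, then $H(a,a')=0$. Otherwise, since $J'(x)=\ln x$,

$$H(a,a+d)=d+\int_0^d\frac{a\ln\big(1/(a+y)\big)}{J(a)}\,dy .$$

We show that the integrand is nondecreasing in $a$ on $(0,1-\sqrt d\,]$. There, $b=a+y$ lies in $[a,\,1-a+a^2]$. We have $\ln(1/b)\ge1-b$. Convexity of $-\ln$ gives $J(a)\le\frac12(1-a)\ln(1/a)$. So the logarithmic derivative of the integrand satisfies

$$\frac1a-\frac1{b\ln(1/b)}+\frac{\ln(1/a)}{J(a)}\ \ge\ \frac1a+\frac2{1-a}-\frac1b-\frac1{1-b}.$$

The right side is concave in $b$. It equals $1/(1-a)$ at $b=a$, and $1/(1-a)-1/b\ge0$ at $b=1-a+a^2$. So it is nonnegative throughout.

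Since $a\le1-\sqrt d$ and $d\le\alpha$, we conclude that

$$H(a,a')\le H\big(1-\sqrt d,\,1-\sqrt d+d\big)=\Gamma(d)\le\Gamma(\alpha).\qquad∎$$
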